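# Variatio Iuvat: Near-Duplicate Data Let Extragradient SGD Learn the Features of Every Multi-Index Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using each example twice helps stochastic gradient descent find the relevant directions of a multi-index target in dimension $d$. The gain stops at the generative exponent: a sparse parity of order $k$ is still believed to require $d^{k/2}$ examples. We ask what happens when the second example is only *similar* to the first and carries its own label. The barrier then disappears. For any fixed correlation $r\in(0,1)$ between the two inputs, extragradient SGD with a pointwise loss achieves weak recovery of every multi-index target in $O(d\log d)$ steps. A variant recovers the whole relevant subspace in the same order of time. For noisy parities we also determine how similar the inputs must be. The algorithm needs $O\big(d\log d/(r^{2k-2}(1-r))\big)$ steps, and a low-degree lower bound matches this rate up to logarithms whenever it is below $d^{k/2}$.

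## 1 Introduction

Multi-index models are a standard test of feature learning. The label depends on a few unknown directions of a Gaussian input, and the learner must find them. For one-pass SGD, the time this takes is set by the information exponent of the target [2].

Reusing data improves on this [1, 3, 4]. Arnaboldi, Dandi, Krzakala, Pesce and Stephan [1] study the extragradient step, which takes a trial step on an example and then evaluates the gradient on that example again. They prove weak recovery in $O(d\log^2 d)$ steps when some polynomial of the label has information exponent at most two. Targets such as $\operatorname{sign}(x_1x_2x_3)$ remain hard.

A better optimizer is not expected to remove these exceptions. A target of generative exponent $\ell^\star$ requires about $d^{\ell^\star/2}$ independent examples in the statistical query and low-degree models [5, 6]. Spectral methods attain this rate [5, 6], as does a gradient method for single-index targets, up to logarithms [7]. Exact repetition cannot improve it, because a copy contains no new information.

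One motivation given in [1] is that real datasets contain many similar points [8], and exact repetition serves there as a tractable model of them. But similar points need not share a label, and their disagreements carry information. This leads to our question:

> *Is a near-duplicate a weaker form of a duplicate, or can SGD learn more from it?*

We show that it can learn much more. We keep the step of [1] and evaluate the second gradient on a correlated example. Every target then becomes easy. For parities, the cost is largest at both ends of the correlation range, that is, for independent examples and for exact repeats.

The closest earlier work is by Cornacchia, Mikulincer and Mossel [9]. They learn Boolean juntas from a random walk in nearly linear sample size, using a large batch and a temporal-difference loss that compares consecutive examples. They prove a lower bound for pointwise losses with large batches, and leave small batches open. We work with Gaussian inputs and an arbitrary hidden subspace, use a pointwise loss with one example per gradient, and determine the dependence on the correlation.

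The idea that correlated pairs reveal the Fourier weights of a function is due to Bshouty, Mossel, O'Donnell and Servedio [10], and our Lemma 1 is a Gaussian form of it. That a trial step rewards agreement between the gradients of different examples was observed in meta-learning [11].

## 2 Setting and Main Contributions

Let $V^\star\subset\mathbb R^d$ be an unknown subspace of fixed dimension $k\ge1$, with orthogonal projection $\Pi^\star$. We identify $V^\star$ with $\mathbb R^k$. For an input $z\sim\mathcal N(0,I_d)$, write $x=\Pi^\star z$.

**Assumption 1.** The conditional law of the label $y$ given $z$ depends only on $x$, and not on $d$. All moments of $y$ are finite. The function $h^\star(x)=\mathbb E[y\mid x]$ is not almost everywhere invariant along any direction of $V^\star$.

For noiseless labels, the last condition only says that $V^\star$ is minimal.

**Definition 1 (Near-duplicates).** An *$r$-pair* consists of inputs $z$ and $z'=rz+\sqrt{1-r^2}\,z''$, where $z,z''$ are independent standard Gaussian vectors. Their labels $y,y'$ are drawn from the model, independently given the inputs. We write $x'=\Pi^\star z'$.

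**Training algorithm –** A neuron has a unit weight vector $w$, an output sign $a$, a gain $\omega$ and a bias $b$. We use the correlation loss
$$\mathcal L(w;z,y)=1-y\,a\,\sigma(\omega\langle w,z\rangle+b).$$

**Assumption 2.** The activation $\sigma$ is $C^4$, and its derivatives up to order four have polynomial growth.

**Algorithm 1.** At each step, draw a fresh $r$-pair and set
$$\tilde w=w-\rho\nabla\mathcal L(w;z,y),\qquad g=-(I-ww^\top)\nabla\mathcal L(\tilde w;z',y'),\qquad w\leftarrow\frac{w+\gamma g}{\|w+\gamma g\|}.$$

When $(z',y')=(z,y)$, this is the algorithm analyzed in [1]. As there, $\rho$ may have either sign. With $u=\langle w,z\rangle$, $u'=\langle w,z'\rangle$ and $\phi=\sigma'(\cdot+b)$, the update is
$$g=G\,(z'-u'w),\qquad G=a\omega\,y'\,\phi\Big(\omega u'+a\omega^2\rho\,\langle z,z'\rangle\,y\,\phi(\omega u)\Big).\tag{1}$$

Independent neurons may all find the same direction. To obtain the whole subspace, we keep them orthogonal.

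**Algorithm 2.** Train neurons $w^{(1)},\dots,w^{(k)}$ in turn, for $T$ steps each. Neuron $j$ starts uniformly on the unit sphere of $L=\{w^{(1)},\dots,w^{(j-1)}\}^\perp$. It follows Algorithm 1 with $g$ replaced by its projection $P_Lg$.

**Recovery –** Write $m=\Pi^\star w$. The *weak recovery time* is $t_\eta=\min\{t:\|m_t\|\ge\eta\}$, with $\eta>0$ independent of $d$. We say that Algorithm 2 achieves *$\delta$-recovery* if, with probability at least $1-\delta$,
$$\|\Pi^\star w^{(j)}\|^2\ge1-\delta\quad\text{for all }j\le k.$$
Its output is then an approximate orthonormal basis of $V^\star$.

### Summary of Main Results

- Algorithm 1 achieves weak recovery of every target in $O(d\log d)$ steps, with any non-polynomial activation satisfying Assumption 2 (Theorem 1).
- Algorithm 2, with the tanh activation and random signs, recovers all of $V^\star$ in $O(d\log d)$ steps (Theorem 2).
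- For noisy parities, extragradient SGD attains the low-degree threshold up to logarithms throughout the range where correlation helps (Theorem 3).
- For the same parities, neuron and data, ordinary SGD fails (Proposition 1).

## 3 Multi-Index Model

### 3.1 Main results

In this section $r\in(0,1)$ is fixed and Assumption 1 holds. Constants may depend on the target, on $\sigma$ and on $r$, but not on $d$. The analysis rests on two $k\times k$ matrices:
$$A=\mathbb E\big[yy'(x'x^\top-rI)\big],\qquad B=\mathbb E\big[yy'(x'x'^\top-I)\big].$$

**Lemma 1.** *The matrices $A$ and $B$ are symmetric, and $\Gamma=(1+r^2)A-2rB$ is positive definite. More precisely, let $v\in V^\star$ be a unit vector. Let $\hat h_\alpha$ be the orthonormal Hermite coefficients of $h^\star$ in an orthonormal basis whose first vector is $v$. Then*
$$v^\top\Gamma v=(1-r^2)^2\sum_\alpha\alpha_1\,r^{|\alpha|-1}\,\hat h_\alpha^2 .\tag{2}$$

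Thus Hermite coefficients of every degree appear, squared, in a second moment of the pair. They cannot cancel one another. For an exact repeat, by contrast, $A=B$ and $\Gamma=0$.

**Theorem 1 (Weak recovery).** *Let $\sigma$ be a non-polynomial activation satisfying Assumption 2, and let $\omega=1$. For every bias $b$ outside a discrete set and every sufficiently small $\rho_0>0$, there is $\eta>0$ with the following property.*

*Draw $a\in\{\pm1\}$, $\rho\in\{\pm\rho_0/d\}$ and $w_0\in\mathbb S^{d-1}$ uniformly and independently, once at initialization. For each $\delta>0$ there are constants $\gamma_0,C$ such that, for large $d$ and on an event of probability at least $1/4$ for these draws, Algorithm 1 with $\gamma=\gamma_0/d$ satisfies*
$$\mathbb P\big(t_\eta\le C\,d\log d\ \big|\ a,\rho,w_0\big)\ge1-\delta .$$

In particular, among $O(\log(1/\delta))$ independently initialized neurons, one achieves weak recovery with probability at least $1-2\delta$.

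**Theorem 2 (Full recovery).** *Let $\sigma=\tanh$ and $\rho=1/d$, and choose $b$ with*
$$\tanh^2b=\frac{1+r^2}{3+4r+3r^2}.$$
*At every step, redraw $a\in\{\pm1\}$ and $\omega\in\{\pm\omega_0\}$ uniformly and independently. For each $\delta>0$ and every sufficiently small $\omega_0>0$, there are $\gamma\asymp1/d$ and $T=O(d\log d)$ such that Algorithm 2 achieves $\delta$-recovery for large $d$.*

**Proof sketch –** Since $\langle z,z'\rangle\approx rd$, the trial step moves the second pre-activation by an amount proportional to the first label. For $\omega=1$, expanding (1) gives
$$G\approx a\,y'\phi(u')+\rho d\,r\,yy'\,\phi(u)\phi'(u').$$
The first term is ordinary SGD. Near $m=0$, the drift of the second term has Jacobian proportional to
$$H_1=\mathbb E[\phi'(u)\phi'(u')]\,A+\mathbb E[\phi(u)\phi''(u')]\,B.\tag{3}$$
By Lemma 1, $A$ and $B$ do not both vanish. A generic bias prevents them from cancelling.

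**Lemma 2.** *If $\sigma$ satisfies Assumption 2 and is not a polynomial, then $H_1\ne0$ for all $b$ outside a discrete set.*

The uninformative state $m=0$ is therefore unstable for at least half of the sign choices. In Theorem 2, the random signs remove the lower-order terms and the bias selects the combination $\Gamma$. The dynamics then approximate Oja's rule [12] for a positive semidefinite matrix with range $V^\star$.

### 3.2 Discussion

**No staircase is needed –** With independent examples, some directions become learnable only after others have been found [6, 13]. Here $\Gamma$ is positive on all of $V^\star$ from the start. Algorithm 2 uses the earlier neurons only to avoid finding a direction twice.

**Role of the assumptions –** The second input must carry its own label. Perturbing an input and copying its label can be simulated from independent data, so it cannot beat the generative exponent. Theorem 1 changes only the data given to the algorithm of [1]. Theorem 2 also uses orthogonalization, random signs and a bias determined by $r$. In both, the target affects how small the constants must be, but no label transformation is chosen.

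**A single trajectory –** Suppose the inputs form one stationary Gaussian autoregressive chain with one-step correlation $r$. Take $N$ pairs of consecutive examples, separated by a lag $l=\lceil2\log d/\log(1/r)\rceil$. Their Kullback–Leibler divergence from $N$ independent $r$-pairs is at most
$$-\tfrac{Nd}{2}\log(1-r^{2l})=O(Nd^{-3}).$$
By Pinsker's inequality, both theorems hold for one trajectory of length $O(d\log^2d)$, with an $o(1)$ loss in probability.

## 4 Sparse Parities

We now let $r$ depend on $d$ and consider the hard example of [1], with label noise:
$$y=\varepsilon\cdot\operatorname{sign}(x_1\cdots x_k),\qquad k\ge3.$$
Here $\varepsilon$ is an independent random sign with fixed mean $\nu\in(0,1)$. Set
$$\Lambda=r^{k-1}\sqrt{1-r}.$$

For the lower bound we use the low-degree framework [6, 14]. Under the planted law, the $k$ relevant directions form a uniformly random orthonormal frame and we observe $n$ independent $r$-pairs. Under the null law, $(z,z')$ and $(y,y')$ keep their laws but are independent of each other.

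Let $\mathcal R_{\le D}$ be the $L^2(\text{null})$ projection of the likelihood ratio onto functions that have degree at most $D$ in the inputs and are arbitrary in the labels. If $\|\mathcal R_{\le D}\|=1+o(1)$, no such function weakly separates the two laws. For polylogarithmic $D$, this is the usual evidence of computational hardness.

**Theorem 3.** *The following hold with constants independent of $r$ and $d$.*

*(i) Let $d^{-1/2}\le r<1$. Take $\sigma(u)=u^2/2$, $a=\omega=1$, $b=0$ and $\rho=1/(rd)$. For each $\delta>0$ and large $d$, Algorithm 2 achieves $\delta$-recovery with*
$$\gamma\asymp\frac{\Lambda}{d},\qquad T=O\Big(\frac{d\log d}{\Lambda^2}\Big).$$

*(ii) For all $r\in[0,1]$ and $1\le D\le d/(2k^4)$,*
$$\|\mathcal R_{\le D}\|^2\le\exp\Big(Cn\Big[\Lambda^2\,\frac Dd+\Big(\frac Dd\Big)^{k/2}\Big]\Big).$$

The estimator of [6], applied to one member of each pair, needs $O(d^{k/2})$ pairs. Up to logarithms, the low-degree threshold is therefore
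$$n\ \asymp\ \min\Big\{\frac{d}{r^{2k-2}(1-r)},\ d^{k/2}\Big\}.$$
Correlation helps when $r\gg d^{-(k-2)/(4k-4)}$ and $1-r\gg d^{-(k-2)/2}$. Extragradient SGD attains the threshold throughout that range.

**How different must a repeat be? –** The inputs have norm about $\sqrt d$, while $\|z-z'\|^2\approx2(1-r)d$. A perturbation of Euclidean length one therefore brings a parity of any fixed order down to $O(d^2\log d)$ steps. For $k\ge5$, perturbations whose length tends to zero can still give a polynomial gain over $d^{k/2}$.

**The trial step matters –** Algorithm 1 discards its trial step. Ordinary SGD keeps both steps, and for this neuron the resulting noise outweighs the signal.

**Proposition 1.** *Fix $r\in(0,1)$ and $C_0>0$, and take the neuron of Theorem 3(i) with a uniform initialization. Process both examples of each pair by $w\leftarrow w-\gamma\nabla\mathcal L$, followed by normalization. For every $0<\gamma\le C_0/d$,*
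$$\sup_{t\ge0}\mathbb E\|m_t\|^2=O(1/d).$$

## 5 Conclusions

Exact repetition lets SGD apply a nonlinear function to one label, and the generative exponent limits what this can achieve. A near-duplicate lets the same step multiply two different labels. That product exposes every relevant direction at second order. Our analysis requires the two members of a pair to be presented together, and we leave open how much of the gain survives shuffling.

## Appendix A. Theoretical framework

### A.1 A Lyapunov inequality on the sphere

Consider a process $w_{t+1}=(w_t+\gamma g_t)/\|w_t+\gamma g_t\|$ with $g_t\perp w_t$, and let $\mathbb E_t$ denote expectation given the past. Fix a symmetric matrix $Q$ with $\|Q\|\le1$, and put
$$q=w^\top Qw,\qquad \bar q=w^\top|Q|w,\qquad \mu=\mathbb E_t\langle Qw,g\rangle .$$
Here $|Q|=(Q^2)^{1/2}$, so $\max(q,\|Qw\|^2)\le\bar q\le1$.

Let $\xi$ be the norm of the projection of $g$ onto the range of $Q$, and let $\chi=\|g\|^2/d$. We assume $\mathbb E_t[\xi^6+\chi^6]\le K$. For Algorithms 1 and 2 with $\operatorname{rank}Q\le k$, this follows from Cauchy–Schwarz, with $K$ depending only on $k$ and a bound on $\mathbb EG^{24}$.

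**Lemma 3.** *Let $\gamma\le\epsilon\le1/d$ and $f(q)=1/\max(q,\epsilon)$. There is $K_1\ge1$, depending only on $K$, such that whenever $q=q_t\ge\epsilon$,*
$$\mathbb E_tf(q_{t+1})\le\frac1q-\frac{\gamma}{q^2}\Big(2\mu-\frac{K_1\gamma}{\epsilon}\,\bar q\Big).$$

*Proof.* For $q\ge\epsilon$ and every real $\Delta$,
$$f(q+\Delta)\le\frac1q-\frac{\Delta}{q^2}+\frac{\Delta^2}{q^2\max(q+\Delta,\epsilon)}\le\frac1q-\frac{\Delta}{q^2}+\frac{\Delta^2}{q^3}\Big(1+\frac{|\Delta|}{\epsilon}\Big).\tag{4}$$
The first step is an equality for $\Delta\ge\epsilon-q$. As $\Delta$ decreases further, its left side stays constant and its right side increases. The second step uses $q\le\max(q+\Delta,\epsilon)+|\Delta|$.

Take $\Delta=q_{t+1}-q=2\gamma\langle Qw,g\rangle+R$, where
$$R=\frac{\gamma^2g^\top Qg-\gamma^2\|g\|^2\big(q+2\gamma\langle Qw,g\rangle\big)}{1+\gamma^2\|g\|^2}.$$
We have $|\langle Qw,g\rangle|\le\sqrt{\bar q}\,\xi$, $d\le1/\epsilon$ and $\gamma\le\epsilon\le\bar q\le1$. With $\Xi=2\xi+\xi^2+\chi+2\chi\xi$, these give
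$$|R|\le\frac{\gamma^2\bar q}{\epsilon}\,\Xi,\qquad|\Delta|\le\gamma\sqrt{\bar q}\;\Xi\le\epsilon\,\Xi .$$
Substitute in (4), use $q\ge\epsilon$, and choose $K_1\ge\mathbb E_t[\Xi+\Xi^2+\Xi^3]$. ∎

**Proposition 2.** *Let $\lambda\in(0,1]$, $\theta\in(0,1/4]$, $0<\epsilon\le\min(q_0,1/d)$ and $\gamma\le\theta\lambda\epsilon/K_1$.*

*(a) Let $\mathcal S$ be a subset of the sphere. If $\mu\ge\lambda\bar q$ whenever $q\ge\epsilon$ and $w\in\mathcal S$, then*
$$\mathbb P(w_t\in\mathcal S\text{ for all }t\le T)\le(\epsilon+e^{-\gamma\lambda T})/q_0 .$$

*(b) If $\mu\ge\lambda\bar q\,(1-\theta-q)$ whenever $q\ge\epsilon$, then for every $\beta>0$,*
$$\mathbb P(q_T<1-\beta)\le\epsilon\Big(\frac1{q_0}+5\gamma\lambda T\Big)+\frac1\beta\Big(\frac{e^{-\gamma\lambda T}}{q_0}+20\theta\Big).$$

*Proof.* Write $f_t=f(q_t)\ge1$.

(a) Let $\tau$ be the first time that $q_t<\epsilon$ or $w_t\notin\mathcal S$. Before $\tau$, Lemma 3 and $\bar q\ge q$ give $\mathbb E_tf_{t+1}\le(1-\gamma\lambda)f_t$. Hence $\mathbb P(\tau>T)\le e^{-\gamma\lambda T}/q_0$. Since $f=1/\epsilon$ below $\epsilon$, optional stopping gives $\mathbb P(\tau\le T,\ q_\tau<\epsilon)\le\epsilon/q_0$.

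(b) Let $\tau$ be the first time that $q_t<\epsilon$. Before $\tau$, Lemma 3 gives
$$\mathbb E_tf_{t+1}\le f_t-2\gamma\lambda J,\qquad J=\frac{\bar q}{q^2}(1-2\theta-q).$$
If $q\le1-2\theta$, then $J\ge(1-2\theta)f_t-1\ge\frac12(f_t-1)-2\theta$. Otherwise $q>1/2$, so $J\ge-8\theta$ and $f_t-1\le4\theta$. In both cases $J\ge\frac12(f_t-1)-10\theta$. Therefore
$$\mathbb E_t[f_{t+1}-1]\le(1-\gamma\lambda)(f_t-1)+20\theta\gamma\lambda .$$
Optional stopping gives $\mathbb P(\tau\le T)\le\epsilon(1/q_0+5\gamma\lambda T)$. Iteration gives
$$\mathbb E[(f_T-1)\mathbf 1_{\tau>T}]\le e^{-\gamma\lambda T}/q_0+20\theta.$$
On $\{\tau>T\}$ we have $1-q_T\le f_T-1$, and Markov's inequality finishes the proof. ∎

### A.2 Recovering the whole subspace

**Proposition 3.** *Given $k,K_0,\kappa,\delta$, there are $\delta_0,\gamma_0,d_0>0$ with the following property. Let $d\ge d_0$, $\lambda\in(0,1]$ and $\Pi^\star\preceq\Sigma\preceq\kappa\Pi^\star$. Suppose that for every unit $w$, the update (1) satisfies $\mathbb EG^{24}\le K_0$ and*
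$$\big\|\mathbb Eg-\lambda(I-ww^\top)\Sigma w\big\|\le\delta_0\lambda\big(\|m\|+d^{-1/2}\big).\tag{5}$$
*Then Algorithm 2 achieves $\delta$-recovery with $\gamma=\gamma_0\lambda/d$ and $T=\lceil4\log d/(\gamma\lambda)\rceil$.*

*Proof.* Let $e_j=1-\|\Pi^\star w^{(j)}\|^2$. It suffices to prove the following claim.

*For each $\beta\in(0,1)$ there is $\zeta=\zeta(\beta)\in(0,1)$ such that, if $\sum_{i<j}e_i\le\zeta^2$ and $\delta_0,\gamma_0,1/d$ are small enough, then $e_j\le\beta$ with conditional probability at least $1-\beta$.*

Indeed, apply it with $\beta_k=\delta/k$ and $\beta_{j-1}=\min(\beta_j,\zeta(\beta_j)^2/k)$, and take a union bound.

*Choice of $Q$.* Let $U=L^\perp$ be the span of the earlier neurons, so $\|(I-\Pi^\star)P_U\|\le\zeta$. Let $\Pi_2$ project onto $\Pi^\star U$. Then $\Pi_1=\Pi^\star-\Pi_2$ projects onto $V^\star\cap L\ne\{0\}$. The spaces $U$ and $\Pi^\star U$ have equal dimension, so
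$$\|P_L\Pi_2\|=\|(I-\Pi_2)P_U\|\le\zeta.$$
Set $Q=\Pi_1-\zeta^{-1}P_L\Pi_2P_L$. Its two terms have orthogonal ranges, so $\|Q\|\le1$. For $w\in L$ and $m_i=\Pi_iw$,
$$q=\|m_1\|^2-\|m_2\|^2/\zeta,\qquad\bar q=\|m_1\|^2+\|m_2\|^2/\zeta,$$
$$\|Qw-m\|\le2\|m_2\|\le2\sqrt{\zeta\bar q}.$$

*Initialization.* Choose $c_0=c_0(\beta)\le1$ so that $\|m_1\|^2\ge2c_0/d$ at initialization with probability at least $1-\beta/8$. The initial mean of $\|m_2\|^2/\zeta$ is at most $k\zeta/(d-k)$. For small $\zeta$, it follows that $q_0\ge c_0/d$ with probability at least $1-\beta/4$. Put $\epsilon_0=c_0\beta/4$, $\epsilon=\epsilon_0/d$ and $\theta=\beta^2/80$.

*Drift.* If $q\ge\epsilon$, then $\bar q/2\le\|m\|^2\le\bar q$ and $d^{-1/2}\le\sqrt{\bar q/\epsilon_0}$. Since $Qw\in L$, projecting $g$ onto $L$ does not change $\mu$. By (5),
$$\begin{aligned}\frac\mu\lambda&\ge\langle Qw,\Sigma m\rangle-q\langle m,\Sigma m\rangle-\delta_0(1+\epsilon_0^{-1/2})\bar q\\&\ge\frac{\bar q}2\Big(1-q-4\kappa\sqrt\zeta-2\delta_0(1+\epsilon_0^{-1/2})\Big).\end{aligned}$$
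For small $\zeta$, $\delta_0$ and $\gamma_0$, Proposition 2(b) applies with rate $\lambda/2$. It gives $\mathbb P(q_T<1-\beta)\le\beta/2+O(\log d/d)$. Since $q\le\|m\|^2$, the claim follows. ∎

### A.3 The population drift

Fix $r\in(0,1)$. Say that a function $F(y,y',u,u')$ has *size* $M$ if
$$|F|\le M(1+|y|+|y'|+|u|+|u'|)^N,$$
where $N$ is a sufficiently large exponent depending only on $\sigma$. Define $\Psi_F(w)=\mathbb E[F\,(z'-u'w)]$. Let $\mathbb E_\circ$ denote expectation when $(u,u')$ is independent of $(x,x',y,y')$.

**Lemma 4.** *Let $F$ have size $M$.*

*(a) For $\|m\|\le1/2$,*
$$\Pi^\star\Psi_F(w)=\mathbb E_\circ[Fx']+H_Fm+O(M\|m\|^2),$$
*where $H_F$ is linear in $F$ and $\|H_F\|=O(M)$. If $F$ is $C^1$ in $(u,u')$ with polynomially bounded derivatives, then*
$$H_F=\mathbb E_\circ\big[\partial_uF\,(x'x^\top-rI)+\partial_{u'}F\,(x'x'^\top-I)\big].\tag{6}$$

*(b) If $F$ is odd in $(u,u')$, then $\|\Psi_F(w)\|=O(M\|m\|)$ on the whole sphere.*

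*Proof.* (a) We have $\Pi^\star\Psi_F=\mathbb E[F\,(x'-u'm)]$ and
$$(u,u')=(\langle m,x\rangle,\langle m,x'\rangle)+\sqrt{1-\|m\|^2}\,(v,v'),$$
where $v,v'$ are standard Gaussians with correlation $r$, independent of $(x,x',y,y')$.

For $\|m\|\le1/2$, the conditional density of $(u,u')$ is a nondegenerate Gaussian density. Its first two derivatives in $m$ are bounded by the density times a fixed polynomial in $(x,x',u,u')$. The first two derivatives of $\Pi^\star\Psi_F$ are therefore $O(M)$, which proves the expansion.

For smooth $F$, differentiating the displayed representation at $m=0$ gives
$$H_F=\mathbb E_\circ[\partial_uF\,x'x^\top+\partial_{u'}F\,x'x'^\top]-\mathbb E_\circ[Fu']\,I.$$
Stein's identity $\mathbb E_\circ[Fu']=\mathbb E_\circ[r\,\partial_uF+\partial_{u'}F]$ yields (6).

(b) For $\|m\|>1/2$, use $\|\Psi_F\|\le\|F\|_{L^2}$. For $\|m\|\le1/2$, note that $\Psi_F$ lies in $V^\star+\mathbb Rw$ and is orthogonal to $w$. Hence $\|\Psi_F\|\le\|\Pi^\star\Psi_F\|/\sqrt{1-\|m\|^2}$. Oddness gives $\mathbb E_\circ[Fx']=0$, and (a) applies. ∎

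Suppose now that $\rho d$ is bounded. Write $G[t]$ for the coefficient in (1) with $\langle z,z'\rangle$ replaced by $td$. The next lemma parallels the replacement of $\|z\|^2$ by $d$ in [1].

**Lemma 5.** *Uniformly in $w$, we have $\|\mathbb Eg-\Psi_{G[r]}(w)\|=O(1/d)$.*

*Proof.* For any scalar random variable $Z$, we have $\|\mathbb E[Z(z'-u'w)]\|\le\|Z\|_{L^2}$.

Take a $(k+1)$-dimensional space containing $V^\star$ and $w$. Let $z_\perp,z'_\perp$ be the components orthogonal to it, and set $\tilde r=\langle z_\perp,z'_\perp\rangle/d$. By the mean value theorem, $\|G-G[\tilde r]\|_{L^2}=O(1/d)$. Flipping the signs of both orthogonal components shows that $\mathbb E[G[\tilde r]z'_\perp]=0$.

All the remaining variables are independent of $\tilde r$, so we may replace $G[\tilde r]$ by its average over $\tilde r$. Since $\mathbb E[\tilde r-r]$ and $\mathbb E(\tilde r-r)^2$ are $O(1/d)$, Taylor's formula shows that this average differs from $G[r]$ by a function of size $O(1/d)$. ∎

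## Appendix B. Proof of the Main Results

### B.1 Proof of Theorem 1

Choose $b$ as in Lemma 2. By Lemmas 4 and 5, for $\|m\|\le1/2$,
$$\Pi^\star\mathbb Eg=\psi_0+Hm+O(\|m\|^2+1/d),\tag{7}$$
where $\psi_0$ and $H$ do not depend on $d$.

Up to a function of size $O(\rho_0^2)$, the coefficient $G[r]$ equals $ay'\phi(u')+\rho d\,r\,yy'\phi(u)\phi'(u')$. By (6),
$$H=aH_0+\rho d\,r\,H_1+O(\rho_0^2),\qquad H_0=\mathbb E[\phi'(u)]\;\mathbb E[y(xx^\top-I)],$$
with $H_1\neq0$ given by (3).

Let $\bar H=aH_0$ if $H_0\ne0$, and $\bar H=\rho d\,rH_1$ otherwise. Then $\bar H$ is symmetric and nonzero, and $\|H-\bar H\|\le C\rho_0\|\bar H\|$. With probability at least $1/2$ over the signs, $\bar H$ has a positive eigenvalue. Its smallest positive eigenvalue $\lambda_+$ is then at least $c\|\bar H\|$, with $c$ independent of $\rho_0$.

Let $\Pi_+$ project onto the positive eigenspaces of $\bar H$. Put
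$$\Pi_-=\Pi^\star-\Pi_+,\qquad Q=\Pi_+-\frac{\Pi_-}{100k}.$$
At initialization, $d\|\Pi_+w_0\|^2\ge1/5$ with probability at least $0.65-o(1)$. By Markov's inequality, $d\|\Pi_-w_0\|^2/(100k)\le1/10$ with probability at least $0.9$. So, for large $d$, the event
$$\{\bar H\text{ has a positive eigenvalue and }q_0\ge1/(10d)\}$$
has probability at least $1/4$. We work on this event. There are only four sign choices, so the constants below can be chosen uniformly over them.

*Case $\psi_0=0$.* Let $\epsilon=\delta/(20d)$. When $q\ge\epsilon$,
$$\langle Qm,\bar Hm\rangle\ge\lambda_+\|\Pi_+m\|^2\ge\lambda_+\bar q/2,\qquad\|m\|^2\le100k\,\bar q.$$
If also $\|m\|<\eta$, then (7) gives
$$\mu\ge\bar q\Big(\frac{\lambda_+}2-C\rho_0\lambda_+-C\eta-\frac{C}{d\sqrt\epsilon}\Big)\ge\frac{\lambda_+}4\,\bar q.$$
For the last step we take $\rho_0$ small, then $\eta$ small, then $d$ large. The first two choices do not depend on $\delta$.

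Apply Proposition 2(a) with $\mathcal S=\{\|m\|<\eta\}$, $\lambda=\min(1,\lambda_+/4)$ and small $\gamma_0$. We obtain
$$\mathbb P(t_\eta>T)\le\delta/2+10d\,e^{-\gamma_0\lambda T/d},$$
which is at most $\delta$ for some $T=O(d\log d)$.

*Case $\psi_0\ne0$.* Let $v=\psi_0/\|\psi_0\|$. Since $1\le\|w+\gamma g\|\le1+\gamma^2\|g\|^2/2$,
$$\big|\langle v,w_{t+1}-w_t\rangle-\gamma\langle v,g_t\rangle\big|\le\gamma^2\|g_t\|^2/2 .$$
For small $\eta$ and $\gamma_0$, (7) then gives $\mathbb E_t\langle v,w_{t+1}-w_t\rangle\ge\gamma\|\psi_0\|/4$ before $t_\eta$. As $|\langle v,w_t\rangle|\le1$, optional stopping yields $\mathbb Et_\eta\le8/(\gamma\|\psi_0\|)=O(d)$. Markov's inequality concludes the proof. ∎

### B.2 Proof of Theorem 2

By Lemma 5, $\mathbb Eg=\Psi_{\bar G}(w)+O(1/d)$, where $\bar G$ is the average of $G[r]$ over the signs of $a$ and $\omega$.

Expand (1) and average over $a$. Up to a function of size $O(\omega_0^5)$, the result is $\omega^3r\,yy'\phi(\omega u)\phi'(\omega u')$. Expanding again and averaging over the sign of $\omega$ gives
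$$\bar G=\omega_0^4\,r\,yy'\big(\sigma''(b)^2\,u+\sigma'(b)\sigma'''(b)\,u'\big)+F,$$
where $F$ has size $O(\omega_0^5)$.

The substitution $(\omega,u,u')\mapsto(-\omega,-u,-u')$ changes the sign of $G[r]$. Hence $\bar G$ is odd in $(u,u')$, and so is $F$. Lemma 4(b) gives $\|\Psi_F\|=O(\omega_0^5\|m\|)$.

With $t=\tanh b$, our choice of bias gives
$$\frac{\sigma'(b)\sigma'''(b)}{\sigma''(b)^2}=\frac{3t^2-1}{2t^2}=-\frac{2r}{1+r^2}.$$
The main term of $\bar G$ is therefore $c\,\omega_0^4\,yy'\big((1+r^2)u-2ru'\big)$, with $c=r\sigma''(b)^2/(1+r^2)>0$.

Extend $\Gamma$ by zero on the orthogonal complement of $V^\star$. The components of the inputs in that complement are independent of $(x,x',y,y')$, so
$$\mathbb E\big[yy'\big((1+r^2)z'z^\top-2r\,z'z'^\top\big)\big]=\Gamma+(r^3-r)\,\mathbb E[yy']\,I_d .$$
The multiple of the identity disappears under the spherical projection. Thus
$$\mathbb Eg=c\,\omega_0^4\,(I-ww^\top)\Gamma w+O(\omega_0^5\|m\|+1/d).$$

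By Lemma 1, the least eigenvalue $\lambda_{\min}$ of $\Gamma$ on $V^\star$ is positive. Take $\Sigma=\Gamma/\lambda_{\min}$ and $\lambda=c\,\omega_0^4\lambda_{\min}$. The moments of $G$ are bounded uniformly in $\omega_0\le1$. For any given $\delta_0$, condition (5) holds once $\omega_0$ is small and $d$ is large. Proposition 3 applies. ∎

### B.3 Proof of Theorem 3

Let $X=z_1z_1'$, and put $s=\frac2\pi\arcsin r$ and $c=\frac2\pi\sqrt{1-r^2}$. We use the classical identities
$$\mathbb E\operatorname{sign}X=s,\qquad\mathbb E|X|=rs+c,\qquad\mathbb E[X|X|]=(1+2r^2)s+3rc .$$
The first is Sheppard's formula. The other two vanish appropriately at the endpoints or follow directly by integration: Gaussian integration by parts gives $\partial_r\mathbb E|X|=s$ and $\partial_r\mathbb E[X|X|]=4\mathbb E|X|$, with values $2/\pi$ and $0$ at $r=0$. We also have $\mathbb EX=r$, $\mathbb EX^2=1+2r^2$ and $2r/\pi\le s\le r$.

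**Part (i).** Take the relevant directions to be the first $k$ coordinates. The coefficient in (1) is
$$G=y'u'+\frac{\langle z,z'\rangle}{rd}\,yy'u.$$
Its moments are bounded because $r\ge d^{-1/2}$. Since $k\ge3$, we have $\mathbb E[y'z'z'^\top]=0$. Therefore
$$\mathbb Eg=(I-ww^\top)Mw,\qquad M=\frac1{rd}\,\mathbb E\big[yy'\langle z,z'\rangle z'z^\top\big].$$

Flipping the signs of $z_i$ and $z_i'$ together preserves $yy'$ and $\langle z,z'\rangle$, so $M$ is diagonal. By permutation symmetry, $M=M_{dd}I+\lambda_\star\Pi^\star$ for some $\lambda_\star$. In terms of the independent variables $X_i=z_iz_i'$,
$$rd\,\lambda_\star=\nu^2\,\mathbb E\Big[(X_1-X_d)\sum_{j=1}^dX_j\prod_{i\le k}\operatorname{sign}X_i\Big].$$
The identities above give
$$\mathbb E[(X_1-X_d)\operatorname{sign}X_1]=c,\qquad\mathbb E[(X_1^2-X_d^2)\operatorname{sign}X_1]=3rc.$$
Split the sum into $j\in\{1,d\}$, $2\le j\le k$ and $k<j<d$. This yields
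$$rd\,\lambda_\star=\nu^2c\,\big[3rs^{k-1}+(k-1)(rs+c)s^{k-2}+(d-k-1)rs^{k-1}\big],$$
that is,
$$\lambda_\star=\nu^2c\,s^{k-1}\Big(1+\frac1d+\frac{(k-1)c}{s\,rd}\Big).\tag{8}$$

Let $\lambda=\nu^2(2/\pi)^k\Lambda$. Since $c/(srd)\le1/(r^2d)\le1$, the ratio $\lambda_\star/\lambda$ lies between $1$ and a constant depending only on $k$. Thus (5) holds with no error for $\Sigma=(\lambda_\star/\lambda)\Pi^\star$, and Proposition 3 applies.

**Part (ii).** Regard functions of a pair as functions of the independent vectors $(z,z'')$. Write $F^{(j)}$ for the component of $F$ of Hermite degree $j$.

For a frame $W\in\mathbb R^{k\times d}$, let $h,h'$ be the noiseless parities of $Wz,Wz'$. The likelihood ratio of one pair is
$$R_W=1+\frac{\nu yh+\nu y'h'+\nu^2yy'(hh'-s^k)}{1+\nu^2s^kyy'} .$$
It is bounded because $\nu<1$, and $R_W^{(0)}=1$. Put $c_j=\|R_W^{(j)}\|^2$, which does not depend on $W$.

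*Reduction to one pair.* Let $\tilde W$ be an independent frame and $\varrho=\|W\tilde W^\top\|_{\mathrm{op}}$. Hermite tensors of degree $j$ pair through the $j$-th tensor power of the cross-covariance. Hence
$$|\langle R_W^{(j)},R_{\tilde W}^{(j)}\rangle|\le c_j\varrho^j.$$
Each entry of $W\tilde W^\top$ is distributed as a coordinate of a uniform unit vector, whose $L^J$ norm is at most $\sqrt{2J/d}$. So $\mathbb E\varrho^J\le t^J$ for $J\le D$, where $t=k^2\sqrt{2D/d}\le1$. Expanding the product over the $n$ pairs gives
$$\|\mathcal R_{\le D}\|^2\le\sum_{j_1+\dots+j_n\le D}\mathbb E\big[\varrho^{j_1+\dots+j_n}\big]\prod_{i}c_{j_i}\le\exp\Big(n\sum_{j\ge1}c_jt^j\Big).$$
It remains to prove that $\sum_{j\ge1}c_jt^j\le C(\Lambda^2t^2+t^k)$.

*The one-pair bound.* The terms with $j\ge k$ contribute at most $Ct^k$. The functions $h,h'$ have no components below degree $k$, so $c_j\le C\|(hh')^{(j)}\|^2$ for $1\le j<k$.

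Now $hh'$ is a product of $k$ independent copies of $\operatorname{sign}X$. Let $e_j=\|(\operatorname{sign}X)^{(j)}\|^2$, so that $e_0=s^2$, $e_1=0$ and $\sum_je_j=1$. With $E=\sum_{j\ge2}e_jt^j\le t^2$,
$$\sum_{j\ge1}\|(hh')^{(j)}\|^2t^j=(s^2+E)^k-s^{2k}\le C\big(r^{2k-2}E+t^{2k}\big).$$

Finally, $\operatorname{sign}X=1-2\cdot\mathbf 1_{X<0}$. In the standard Gaussian plane $(z_1,z_1'')$, the event $\{X<0\}$ consists of two sectors of angle $\arccos r$. Integration in polar coordinates bounds each Hermite coefficient of its indicator, up to degree $k$, by $C\arccos r\le C'\sqrt{1-r}$. Thus $E\le C(1-r)t^2+t^k$, which gives the required bound. ∎

## Appendix C. Additional proofs

### C.1 Proof of Lemma 1

The matrix $B$ is symmetric by definition, and $A$ is symmetric because the two members of a pair are exchangeable. By conditional independence, we may replace $yy'$ by $h^\star(x)h^\star(x')$ in both.

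Let $S(t)=\mathbb E[h^\star(x)h^\star(x')]$ when the first coordinates have correlation $t$ and all other coordinates have correlation $r$. Mehler's formula gives
$$S(t)=\sum_\alpha\hat h_\alpha^2\,t^{\alpha_1}r^{|\alpha|-\alpha_1}.$$

We can also compute $S'(r)$ by differentiating the bivariate Gaussian density $p_t$ of $(x_1,x_1')$. Hölder's inequality justifies differentiation under the integral, and
$$\partial_t\log p_t\big|_{t=r}=\frac{(1+r^2)(x_1x_1'-r)-r(x_1^2-1)-r(x_1'^2-1)}{(1-r^2)^2}.$$
By exchangeability, $S'(r)=v^\top\Gamma v/(1-r^2)^2$. Comparing the two expressions proves (2).

The right side of (2) vanishes only if $h^\star$ does not depend on $x_1$, which Assumption 1 excludes. ∎

### C.2 Proof of Lemma 2

Gaussian convolution is injective on tempered distributions, and it maps functions of polynomial growth to analytic functions of polynomial growth.

Let $Z$ be a standard Gaussian variable and set $F(t)=\mathbb E\,\sigma'(t+\sqrt{1-r}\,Z)$. If some derivative of $F$ vanished identically, injectivity would make $\sigma$ a polynomial. So $F$ is not a polynomial.

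Write $u,u'$ as a common part of variance $r$ plus independent parts of variance $1-r$. Then (3) gives
$$\operatorname{tr}H_1=\mathbb E\Big[\big(\operatorname{tr}A\cdot F'^2+\operatorname{tr}B\cdot FF''\big)(b+\sqrt r\,Z)\Big].$$
This is analytic in $b$, so it suffices to show that it is not identically zero.

Suppose it is. By injectivity, $\operatorname{tr}A\cdot F'^2+\operatorname{tr}B\cdot FF''\equiv0$. The two traces are not both zero, because $\operatorname{tr}\Gamma>0$. If $\operatorname{tr}B=0$, then $F$ is constant, a contradiction.

Otherwise $(F/F')'$ is constant on an interval where $F'\ne0$. By analyticity, $F(t)=(c_1t+c_2)F'(t)$ on all of $\mathbb R$ for some constants $c_1,c_2$. If $c_1=0$, then $F$ is zero or a nonconstant exponential, and both are impossible. If $c_1\ne0$, the Taylor coefficients $F_n$ at $-c_2/c_1$ satisfy $(1-c_1n)F_n=0$. Then $F$ is a polynomial, again a contradiction. ∎

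### C.3 Proof of Proposition 1

The update is linear in $w$, so we may normalize once per pair. One pair maps $w$ to the normalization of $w+\gamma v$, where
$$v=G_1z+G_2z',\qquad G_1=yu,\qquad G_2=y'\big(u'+\gamma\langle z,z'\rangle\,yu\big).$$

Let $q=\|m\|^2$, and let $q^+$ be its next value. Then $q^+(1+Y_1)=q+Y_2$, with
$$Y_1=2\gamma\langle w,v\rangle+\gamma^2\|v\|^2,\qquad Y_2=2\gamma\langle m,v\rangle+\gamma^2\|\Pi^\star v\|^2.$$
Both are $O(\gamma)$ in $L^2$, because $\gamma d\le C_0$. Since $q^+\le1$, we have $|q^+-q|\le|Y_1|+|Y_2|$. The identity $q^+-q=Y_2-qY_1-(q^+-q)Y_1$ therefore gives
$$\mathbb E[q^+-q\mid w]=2\gamma\langle m-qw,\mathbb Ev\rangle-\gamma^2q\,\mathbb E\|v\|^2+O(\gamma^2).$$

With $M$ as in B.3, we have $\mathbb Ev=\gamma rd\,Mw$. The first term equals $2\gamma^2rd\,\lambda_\star q(1-q)$, which is at most $(4/\pi+o(1))\gamma^2dq$ by (8).

For the second term, $k\ge3$ implies $\mathbb E[yuu']=\mathbb E[y'u^2]=0$. Also $\mathbb E[yy'uu']\ge0$, because $\mathbb E[yy'z'z^\top]$ is diagonal with nonnegative entries. Hence
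$$\mathbb E\|v\|^2=d\,\mathbb E[G_1^2+G_2^2+2rG_1G_2]+O(\sqrt d)\ge(2-o(1))\,d.$$

Since $2-4/\pi>1/2$, for large $d$ we obtain
$$\mathbb E[q^+\mid w]\le(1-\gamma^2d/2)\,q+C\gamma^2.$$
Iterating from $\mathbb Eq_0=k/d$ gives $\mathbb Eq_t\le\max(k,2C)/d$ after any number $t$ of pairs. ∎
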